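# Adaptive Competitive Wages

Claude

*Autonomous unpublished manuscript*

## The Time and Capital Needed to Reach Akerlof Equilibrium without Priors

**Abstract.** Workers arrive one at a time. Each has a hidden reservation wage no larger than her productivity, and both lie in $[0,1]$. Productivity is observed only after a hire. We ask for wages at which the market approximately breaks even and no entrant can profit by overbidding. Entrants see the posted wage and may choose a date of entry or exit. For any sequence of $K\gtrsim\epsilon^{-4}$ workers, a retained-earnings rule holds entrants' profit to $\epsilon K$ with high probability. On every sample path, its losses at loss-making wages are at most of order $\epsilon^{-3}$, and its overall deficit is at most of order $\epsilon^{-2}$. These statements hold up to logarithmic factors, and all three exponents are optimal. The cumulative distance from competitive equilibrium therefore has minimax order $K^{3/4}$, against $K^{2/3}$ for iid workers. If entrants cannot choose a date, we show only that the exponent lies between $5/7$ and $3/4$.

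# 1. Introduction

## Motivation

- [Gonzalez, 2023] asks whether equilibria under adverse selection can be reached by simple strategies, without priors, with limited feedback, and for arbitrary sequences of workers. He studies a monopsonist, for whom equilibrium means the best wage.
- The central object of the theory is the **competitive** equilibrium of [Akerlof, 1970]. The wage equals the average productivity of those who accept it, and no higher wage is profitable. Hannan consistency does not express these two conditions.
- The second condition concerns workers who are never hired. An unravelled market breaks even and produces no evidence that a better equilibrium exists. Someone has to lose money to find out.
- We determine how long this takes and how much must be lost.

## Key Results

All results assume bounded types and gains from trade: $0\le v_i\le u_i\le1$, where $u_i$ is productivity and $v_i$ is the reservation wage.

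**Economic Theory**

- We define a prior-free competitive equilibrium. Each posted wage must be an equilibrium wage for the workers who were offered it, also within every group of a given finite family.
- It is approached for **every** sequence of workers (Theorem 5). When workers are iid, posted wages concentrate near the classical equilibrium set (Proposition 4).

**Online Learning and Adaptive Policy Design**

- Algorithm 1 estimates nothing. Bidders overbid at rates set by their capital, and they keep their realised profits.
- When entrants may choose a date of entry or exit, the algorithm is near-optimal in three resources at once (Theorem 7 and Corollary 9).

| Workers | Horizon | Gross loss | Net loss |
|---|---|---|---|
| iid | $\epsilon^{-3}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| arbitrary | $\epsilon^{-4}$ | $\epsilon^{-3}$ | $\epsilon^{-2}$ |

*Table 1: Resources necessary and sufficient for per-period accuracy $\epsilon$, up to constants and logarithms of $K$. Gross loss adds up the deficits of loss-making wages. Net loss is the deficit of the whole market. The last two columns apply once the horizon reaches the first.*

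**Policy Analysis**

- The least outside subsidy that keeps a lemons market $\epsilon$-competitive has the same order in changing and in stationary markets. Change requires more time and more internal cross-subsidy.
- With threshold feedback on productivity, equilibrium cannot be learned. The same argument confirms the linear-regret conjecture of [Gonzalez, 2023] (Proposition 12).

## Literature Review

- **Adverse selection.** The static concept comes from [Akerlof, 1970], [Wilson, 1980] and [Mas-Colell et al., 1995, §13.B]. See [Attar et al., 2021] on entry-proofness and [Baumol et al., 1982] on entrants who choose their timing. [Esponda, 2008] studies steady states under selected feedback. [Wu et al., 2021] study bandit learning in a fixed lemons game that unravels. [Durvasula and Roughgarden, 2026] bound the inefficiency of Bayesian equilibria.
- **Adaptive policy design.** [Kleinberg and Leighton, 2003], [Cesa-Bianchi et al., 2021], [Cesa-Bianchi et al., 2025] and [Gonzalez, 2023] compete with the best fixed action. [Bernasconi et al., 2024] use profitable trades to finance unprofitable ones.
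- **Calibration.** If every worker accepts every wage, our criterion is, within a factor of two, swap multicalibration error [Foster and Vohra, 1998] [Gopalan et al., 2023]. Its worst-case rate is $\tilde\Theta(K^{2/3})$ [Hu et al., 2025] [Collina et al., 2026]. [Farina and Perdomo, 2026] allow censored outcomes. These criteria test the forecast that was made. Ours also tests every higher wage, which selects different workers.
- **Ideas used in the algorithm.** Balancing flows between actions comes from internal-regret minimisation [Hart and Mas-Colell, 2000] [Blum and Mansour, 2007]. Our seed payments play the role of the bias in Exp3.P [Auer et al., 2002]. Unequal guarantees against different actions are studied in [Lattimore, 2015]. Selection by profits goes back to [Alchian, 1950]. [Oesterheld et al., 2023] let hypotheses bid out of wealth and an allowance.
- **Ideas used in the lower bounds.** We use the hidden peak of [Kleinberg and Leighton, 2003] and the early stopping of [Qiao and Valiant, 2021]. Forcing a learner to use many actions, and charging for each, appears in [Ito, 2020] and [Collina et al., 2026].

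We know of no earlier convergence guarantee for Akerlof equilibrium on arbitrary sequences.

# 2. Set-Up

Worker $i\in\{1,\dots,K\}$ has type $0\le v_i\le u_i\le 1$. The profit from offering her the wage $x\in[0,1]$ is

$$S_i(x)=\mathbb 1(x\ge v_i)\,(u_i-x).$$

- A finite family $\mathcal G$ of **groups** is given. It contains the group "all" and is closed under complements.
- The market observes the set $\mathcal G_i$ of groups containing worker $i$. It then posts a possibly random wage $x_i$.
- Feedback is **asymmetric**, as in [Gonzalez, 2023]. The market sees whether the worker accepts, and sees $u_i$ only if she does.
- An adversary may choose $(u_i,v_i,\mathcal G_i)$ as a function of the past, but not of the current random draw. Our lower bounds need only sequences fixed in advance.

The leading example is the **date family** $\mathcal D$. It consists of the $2K$ sets $\{1,\dots,t\}$ and $\{t+1,\dots,K\}$.

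## Offline Competitive Problem

For a distribution $F$ of types, let $S_F(x)$ be the expected profit at wage $x$.

**Definition 1: Competitive Equilibrium.** A wage $x$ is an equilibrium of $F$ if $S_F(x)=0$ and $S_F(y)\le0$ for every $y\ge x$. Equivalently, $d_F(x)=0$, where

$$d_F(x)=\max\Big\{-S_F(x),\ \sup_{y\ge x}S_F(y)\Big\}\ \ge\ |S_F(x)|.$$

Some assumption such as $v\le u$ is needed for existence. If $(u,v)$ equals $(1,0)$ or $(0,3/4)$ with equal probability, then $|S_F|\ge1/8$ everywhere.

## Online Competitive Problem

Consider an entrant who offers $y\ge x$ to the members of group $g$ whenever the market posts $x$. Along the realised history, it would earn

$$\Pi(x,g,y)=\sum_{i\in g:\ x_i=x}S_i(y).$$

**Definition 2: Equilibrium Regret.** For each posted wage $x$, put

$$\mathcal P_x=\max_{g\in\mathcal G}\sup_{y\ge x}\Pi(x,g,y),\qquad \mathcal L_x=\max\{0,-\Pi(x,\mathrm{all},x)\}.$$

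The **entry profit**, **gross loss**, **net loss** and **equilibrium regret** are

$$\mathcal P=\sum_x\mathcal P_x,\qquad \mathcal L=\sum_x\mathcal L_x,\qquad \mathcal N=-\sum_iS_i(x_i),\qquad \mathcal E=\mathcal P+\mathcal L.$$

The empty group gives $\mathcal P_x\ge0$, and clearly $\mathcal N\le\mathcal L$. Passing to the complement of $g$ gives

$$-\Pi(x,g,x)\le\mathcal L_x+\mathcal P_x.\tag{1}$$

Thus $\mathcal E=0$ exactly when each posted wage is an equilibrium of the empirical distribution of the workers offered it, within every group.

Either half of the criterion is trivial alone. Always posting $1$ gives $\mathcal P=0$, and always posting $0$ gives $\mathcal L=0$.

# 3. Equilibrium Convergence

**Observation 3: Rounding.** If $y\le y'$, then $S_i(y)\le S_i(y')+(y'-y)$.

This is immediate unless $y<v_i\le y'$. In that case $S_i(y)=0$ and $S_i(y')\ge v_i-y'\ge y-y'$.

**Proposition 4: Equilibrium Convergence.**

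(a) Every $F$ has a non-empty compact set of equilibria. The function $d_F$ is bounded away from zero outside any open neighbourhood of that set.

(b) Suppose the periods are partitioned in advance into $J$ groups of $\mathcal G$. Suppose worker $i$ is drawn independently from a law $F(i)$ that is constant on each of them. Then every policy satisfies

$$\mathbb E\sum_i d_{F(i)}(x_i)\le J\cdot\mathbb E[\mathcal E].$$

**Interpretation.** With iid workers, $\mathbb E[\mathcal E]=o(K)$ implies that the fraction of wages in any neighbourhood of the equilibrium set tends to one in probability. In particular, the market cannot remain at a low break-even wage when a higher wage is profitable.

Proofs not given in the text are in Section 7.

# 4. Algorithmic Bounds

## Algorithm

Let $w_b=b/B$ for $b=0,\dots,B$. For each $a<b$ there is a **bidder** $(a,b)$, whose business is to overbid $w_a$ with $w_b$. It keeps one capital account $W^g_{ab}$ for each group.

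> **Algorithm 1: Retained Earnings**
>
> **Input** $B$, rates $\eta_0,\dots,\eta_B$, fee $\tau$.
>
> **Set** $W^g_{ab}=1/|\mathcal G|$ for all $g$ and $a<b$.
>
> **For** $i=1,\dots,K$:
>
> 1. **Set** $Z_{ab}=\sum_{g\in\mathcal G_i}W^g_{ab}$ and $\Lambda_{ab}=\eta_a\max\{Z_{ab}-2,0\}$.
> 2. **Set** $q_0=1$, then $q_b=\sum_{a<b}q_a\Lambda_{ab}$ for $b\ge1$, and $Q=\sum_bq_b$.
> 3. **Sample** bidder $(a,b)$ with probability $q_a\Lambda_{ab}/Q$ and post $w_b$. With the remaining probability $1/Q$, sample nobody and post $w_0$.
> 4. **Retain.** If $(a,b)$ was sampled, multiply $W^g_{ab}$ by $1+(S_i(w_b)-\tau)/Z_{ab}$ for all $g\in\mathcal G_i$.
> 5. **Seed.** If $w_c$ was posted, multiply $W^g_{cd}$ by $1+3\eta_c/Z_{cd}$ for all $d>c$ and $g\in\mathcal G_i$.

The wage $w_a$ is posted with probability $q_a/Q$. Hence

$$\mathbb P\big((a,b)\text{ is sampled}\big)=\Lambda_{ab}\cdot\mathbb P(x_i=w_a).\tag{2}$$

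So a bidder's expected actual profit is proportional to the expected profit of the entrant it represents. A persistent entry opportunity would make its capital grow exponentially. That cannot continue, because capital grows by at most one per period.

The lottery has a decentralised reading. Let bids form a stack above $w_0$. When the top wage is $w_a$, bidder $(a,b)$ adds $w_b$ at rate $\Lambda_{ab}$, and the top bid lapses at rate one. By detailed balance, each stack has weight equal to the product of its rates. Step 3 therefore samples the stationary top bid.

Fees and seeds are internal transfers. They do not enter $\mathcal P$, $\mathcal L$ or $\mathcal N$.

## Upper Bound

For $\delta\in(0,1)$, write $\ell=2\log(2K|\mathcal G|/\delta)$.

**Theorem 5: Adversarial Upper Bound.** Let $B\ge3$ and $K\ge B^4\ell$. Run Algorithm 1 with

$$\tau=\frac3B,\qquad \eta_0=\frac{B\ell}K,\qquad \eta_a=\frac{B^2\ell}K\quad(a\ge1).$$

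Against any adversary,

$$\mathcal L\le4B^3\ell\quad\text{and}\quad\mathcal N\le4B^2\ell\qquad\text{on every sample path,}$$

and

$$\mathcal P\le 8K/B\qquad\text{with probability at least }1-\delta.$$

The same bounds hold simultaneously for the quantities computed on the first $t$ periods, for all $t\le K$.

The proof uses only that $|S_i|\le1$, that $S_i(0)\ge0\ge S_i(1)$, and Observation 3. It applies to any profit functions with these properties, provided realised profit is observed.

**Corollary 6: Competitive Consistency.** If $B=\lfloor(K/\ell)^{1/4}\rfloor\ge3$, then $\mathcal N\le4\sqrt{K\ell}$ always, and

$$\mathcal E\le16\,K^{3/4}\ell^{1/4}$$

with probability at least $1-\delta$. For a fixed finite family of groups, or for dates, restarting on epochs of doubling length gives equilibrium regret $O(t^{3/4}\log^{1/4}t)$ at time $t$, almost surely.

## Lower Bound

The next theorem covers all randomised policies with asymmetric feedback. They may post any wage in $[0,1]$.

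**Theorem 7: Lower Bounds.** There are absolute constants $c,\epsilon_0>0$ such that the following hold. In (a)–(c), let $\mathcal G=\mathcal D$. In (a) and (b), let $0<\epsilon\le\epsilon_0$ and $K\ge1/\epsilon$.

(a) **Gross loss.** If a policy has $\mathbb E[\mathcal P]\le\epsilon K$ on every fixed sequence, then on some fixed sequence

$$\mathbb E[\mathcal L]\ge c\min\{\epsilon K,\epsilon^{-3}\}.$$

(b) **Net loss.** If a policy has $\mathbb E[\mathcal P]\le\epsilon K$ in every iid market, then in some iid market

$$\mathbb E[\mathcal N]\ge c\min\{\epsilon K,\epsilon^{-2}\}.$$

(c) **Time.** Every policy has $\mathbb E[\mathcal E]\ge cK^{3/4}$ on some fixed sequence, and $\mathbb E[\mathcal E]\ge cK^{2/3}$ in some iid market.

(d) **No dates.** If $\mathcal G=\{\emptyset,\mathrm{all}\}$, every policy has $\mathbb E[\mathcal E]\ge cK^{5/7}$ on some fixed sequence.

**Intuition.** About $1/\epsilon$ high wages each lose $\epsilon$ per offer, except that one of them may be profitable. Checking them all takes $\epsilon^{-3}$ offers and loses $\epsilon^{-2}$. The adversary then moves the low break-even wage through $1/\epsilon$ values, redrawing the profitable high wage each time. A market that follows the low wage tells entrants which regime it is in. It must therefore repeat the search in each regime.

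## Corollary Lower Bound

To complete Table 1, consider the **descending rule**. It starts at $w_B$ and moves down one grid point whenever cumulative profit at the current wage falls below $-B\ell$.

**Proposition 8: Stochastic Upper Bound.** Let workers be iid, $\mathcal G=\mathcal D$ and $K\ge B^3\ell$. The descending rule has $\mathcal N\le\mathcal L\le2B^2\ell$ always, and $\mathcal P\le4K/B$ with probability at least $1-\delta$.

**Corollary 9: Optimality.** For $\mathcal G=\mathcal D$, every entry of Table 1 is tight up to constants and logarithms of $K$. Algorithm 1 attains the three entries of the second row simultaneously.

For the upper bounds, take $B$ of order $1/\epsilon$ and $\delta=1/K$ in Theorem 5 and Proposition 8. Since $\mathcal P\le K$, the failure event adds at most one in expectation. For the lower bounds, use Theorem 7, the inequality $\mathcal L\ge\mathcal N$, and the fact that an iid market is a mixture of fixed sequences.

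# 5. Structural Analysis

## Productivity Shocks

**Corollary 10: Tracking Equilibrium.** Suppose workers are independent and their law changes at $J-1$ fixed but unknown dates. Let $\mathcal G$ consist of all time intervals and their complements. Tuned as in Corollary 6 with $\delta=1/K$, Algorithm 1 satisfies

$$\mathbb E\sum_id_{F(i)}(x_i)=O\big(JK^{3/4}\log^{1/4}K\big).$$

This follows from Proposition 4 and Corollary 6, since $|\mathcal G|\le K(K+1)$. The algorithm need not know $J$.

## Workers' Surplus

**Proposition 11: Workers Collect the Monopsony Rent.** On every sample path of every policy,

$$\sum_i\max\{x_i-v_i,0\}\ \ge\ \sup_y\sum_iS_i(y)-\mathcal P.$$

Under Algorithm 1, workers therefore receive, up to the entry profit, at least what the best fixed monopsony wage in hindsight would have earned the firm.

## Feedback Structure

Under *realistic* feedback, the market observes only $\mathbb 1(x_i\ge v_i)$ and $\mathbb 1(x_i\ge u_i)$.

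**Proposition 12: Realistic Feedback.** For every policy with realistic feedback:

(a) some iid market has $\mathbb E[\mathcal E]\ge K/18$;

(b) for each $\lambda\in[0,1)$, some iid market gives regret at least $(1-\lambda)K/12$ against the best fixed wage, for the monopsony objective $\mathbb 1(x\ge v)(u-x+\lambda(x-v))$.

Part (b) was conjectured in [Gonzalez, 2023]. The proof uses indistinguishable couplings, as in [Cesa-Bianchi et al., 2021].

# 6. Conclusion

- With bounded types and gains from trade, competitive equilibrium under adverse selection can be approached without priors, from realised profits, on arbitrary sequences.
- Against entrants who choose their timing, accuracy $\epsilon$ costs $\epsilon^{-4}$ periods, $\epsilon^{-3}$ in gross losses and $\epsilon^{-2}$ in outside capital, up to logarithms. This quantifies a tension in the spirit of [Grossman and Stiglitz, 1980]: ruling out profitable entry requires information that someone must pay for.
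- Algorithm 1 is an adjustment process. We do not claim that forward-looking firms would choose it. Entrants offer wages rather than screening menus.
- The gap between $K^{5/7}$ and $K^{3/4}$ when entrants cannot choose a date remains open.

# 7. Additional Material

## Equilibrium Convergence Proof

**Proof of Proposition 4.** (a) The function $S_F$ is right-continuous. By Observation 3, $S_F(x)+x$ is non-decreasing. Hence $S_F$ is upper semicontinuous and $x\mapsto\sup_{y\ge x}S_F(y)$ is 1-Lipschitz. So $d_F$ is lower semicontinuous. Its zero set is compact, and it has a positive minimum on any non-empty compact set disjoint from that set.

Since $S_F(0)\ge0$, the wage $x^*=\max\{x:S_F(x)\ge0\}$ exists. Profit is negative above $x^*$. Right-continuity gives $S_F(x^*)=0$ if $x^*<1$, and $S_F(1)\le0$ gives the same if $x^*=1$. So $x^*$ is an equilibrium.

(b) Fix one group $g$ of the partition, with law $F$, and fix $\zeta>0$. For each $x$, choose a test $f_{x,i}$ whose mean under $F$ is at least $d_F(x)-\zeta$. The test is either $-S_i(x)$ or $S_i(y(x))$ with $y(x)\ge x$. By right-continuity $y(x)$ can be taken rational, so the choice can be made measurably.

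By (1) and the definition of $\mathcal P_x$, we have $\sum_{i\in g}f_{x_i,i}\le\mathcal E$. Worker $i$ is independent of $x_i$, so

$$\mathbb E\sum_{i\in g}\big(d_F(x_i)-\zeta\big)\le\mathbb E[\mathcal E].$$

Let $\zeta\to0$ and sum over the $J$ groups. $\square$

## Upper Bound Proof

**Proof of Theorem 5.** The assumptions give $\tau\le1$ and $\eta_a\le B^{-2}\le1/9$. Net returns $S_i(w_b)-\tau$ lie in $[-2,1]$, and a bidder can be sampled only if $Z_{ab}>2$. All accounts therefore remain strictly positive.

Fix a date $t$. Let $n_a$ count the periods up to $t$ in which $w_a$ is posted. All sums over periods below stop at $t$.

*Step 1: losses.* Retaining adds exactly $S_i(w_b)-\tau$ to a bidder's total capital. Seeding adds exactly $3\eta_a$. Therefore

$$0<\sum_gW^g_{ab}=1+3\eta_an_a+\sum_{i:\ (a,b)\text{ sampled}}\big(S_i(w_b)-\tau\big).\tag{3}$$

Summing over $a<b$ gives, for $b\ge1$,

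$$-\Pi(w_b,\mathrm{all},w_b)\le\sum_{a<b}(1+3\eta_an_a)-\tau n_b.$$

The wage $w_0=0$ never loses, and there are at most $B^2$ bidders. Thus

$$\mathcal L\le B^2+3B\sum_a\eta_an_a\le B^2+3B^3\ell\le4B^3\ell.$$

For $a\ge1$ we have $3B\eta_a\le3/B=\tau$. Fees therefore cover all seeds except those paid at wage zero:

$$\mathcal N\le B^2+3B\eta_0n_0+\sum_{a\ge1}(3B\eta_a-\tau)n_a\le4B^2\ell.$$

*Step 2: a supermartingale.* Fix $g$ and $a<b$. Write $\eta=\eta_a$ and $r_i=S_i(w_b)-\tau$. Let $W_t$ be the account $W^g_{ab}$ after period $t$, and define

$$M_t=\frac{W_0}{W_t}\prod_{i\le t:\ i\in g,\ x_i=w_a}(1+\eta r_i).$$

We claim that $M$ is a positive supermartingale. Condition on the past, on worker $i$ and on her groups. If $i\notin g$, then $M$ does not move. Otherwise put $Z=Z_{ab}$, $r=r_i$ and $p=\mathbb P(x_i=w_a)$. Only two events move $M$, and they are disjoint.

- If $w_a$ is posted, $M$ is multiplied by $(1+\eta r)Z/(Z+3\eta)$. This has probability $p$.
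- If $(a,b)$ is sampled, $M$ is multiplied by $Z/(Z+r)$. By (2), this has probability $p\eta\max\{Z-2,0\}$.

If $Z\le2$, the expected relative change is $p\eta(rZ-3)/(Z+3\eta)\le0$. If $Z>2$, it is $p\eta$ times

$$\frac{rZ-3}{Z+3\eta}-\frac{r(Z-2)}{Z+r}=\frac{r(2+r)}{Z+r}-\frac{3(1+\eta r)}{Z+3\eta}.\tag{4}$$

For $-2\le r\le0$, the first fraction on the right is non-positive and the second is positive. For $0<r\le1$,

$$\frac{r(2+r)}{Z+r}\le\frac3{Z+1}\le\frac{3(1+\eta r)}{Z+3\eta}.$$

So (4) is non-positive, which proves the claim.

*Step 3: entry.* Ville's inequality states that a non-negative supermartingale starting at one ever reaches $A$ with probability at most $1/A$. By a union bound, with probability at least $1-\delta$, we have $M_t\le B^2|\mathcal G|/\delta$ for all $t,g,a,b$. Work on this event.

The total in (3) rises by at most one per period, so $W_t/W_0\le(K+1)|\mathcal G|$. Since $B^2\le K$,

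$$\sum_{i\in g:\ x_i=w_a}\log(1+\eta_ar_i)\le\log\frac{B^2(K+1)|\mathcal G|^2}{\delta}\le\ell.$$

Using $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, together with $r_i^2\le4$, we obtain

$$\Pi(w_a,g,w_b)\le(\tau+4\eta_a)n_a+\ell/\eta_a.$$

An entrant at $y=1$ never profits. Every $y\in[w_a,1)$ lies at most $1/B$ below some $w_b$ with $b>a$. Observation 3 now gives

$$\mathcal P\le\sum_{a<B}\Big[\Big(\tau+4\eta_a+\frac1B\Big)n_a+\frac\ell{\eta_a}\Big]\le\frac{6K}B+\frac KB+(B-1)\frac K{B^2}\le\frac{8K}B.\qquad\square$$

**Proof of Corollary 6.** We have $4B^3\ell\le4K/B$, so $\mathcal E\le12K/B$. Also $B\ge\frac34(K/\ell)^{1/4}$ and $B^2\ell\le\sqrt{K\ell}$. This gives the finite-horizon claims.

On an epoch of length $2^k$, use $\delta=2^{-k}$. Post zero in the finitely many epochs where $B<3$. Both $\mathcal P$ and $\mathcal L$ are subadditive over epochs, and a date group restricts to a date group in each epoch. Theorem 5 also covers the unfinished epoch. By Borel–Cantelli, almost surely only finitely many epochs violate their bound. Summing the geometric series finishes the proof. $\square$

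**Proof of Proposition 8.** Each positive wage loses at most $B\ell+1$, and wage zero never loses. This bounds $\mathcal L$.

For fixed $w$, the variable $S_i(w)$ has range at most one. By Hoeffding's inequality and a union bound, with probability at least $1-2K^3e^{-\ell}\ge1-\delta$,

$$\Big|\sum_{i\in I}\big(S_i(w_b)-S_F(w_b)\big)\Big|\le\sqrt{|I|\ell/2}\le |I|/B+B\ell$$

for every time interval $I$ and every $b\ge1$. On this event, each abandoned wage has $S_F(w_b)<1/B$.

If $w_a$ is posted, every higher grid wage has been abandoned. The periods with wage $w_a$ in a date group form an interval. Hence $\Pi(w_a,g,w_b)\le2n_a/B+B\ell$ for $b>a$. Rounding as in Step 3 gives $\mathcal P\le3K/B+B^2\ell\le4K/B$. $\square$

## Lower Bound Proof I: The Markets

Fix an integer $m\ge16$. Put $\Delta=1/(12m)$ and $y_k=\frac12+2(k-1)\Delta$ for $k=1,\dots,m$. Split $[\frac12,1]$ into **cells** $I_k=[y_k,y_{k+1})$ for $k<m$, and $I_m=[y_m,1]$.

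For $\mu\in[0,\frac13]$ and $\theta\in\{0,\dots,m\}$, define

$$\rho(x)=\begin{cases}\mu,&x<1/2,\\ y_k-\Delta,&x\in I_k,\ k\ne\theta,\\ y_k+\Delta,&x\in I_k,\ k=\theta.\end{cases}$$

This function is non-decreasing, right-continuous and at most $2/3$.

In the market $F(\mu,\theta)$, a worker has type $(0,0)$ with probability $1/4$. Otherwise $u=1$, and

$$\mathbb P(u=1,\ v\le x)=H(x):=\frac{\rho(x)}{4(1-\rho(x))}\le\frac12\qquad(0\le x<1).$$

The remaining mass is at $(1,1)$. Thus $v\le u$ always, and for every $x\in[0,1]$,

$$S_F(x)=\frac{\rho(x)-x}{4(1-\rho(x))}.$$

The factor $1/(4(1-\rho))$ lies in $[\frac14,\frac34]$. This gives three facts.

- **(F1)** For $x<\frac12$, $S_F(x)$ has the sign of $\mu-x$, and $|S_F(x)|\ge|\mu-x|/4$.
- **(F2)** For $k\ne\theta$, $S_F\le-\Delta/4$ on $I_k$, and $S_F(y_k)\ge-3\Delta/4$.
- **(F3)** For $\theta\ne0$, $S_F\le3\Delta/4$ on $I_\theta$, and $S_F(y_\theta)\ge\Delta/4$.

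At a wage $x<1$, the feedback has three outcomes, with probabilities $\frac14$, $H(x)$ and $\frac34-H(x)$. At $x=1$ its law does not depend on $\theta$.

Changing $\theta$ from $0$ to $k$ affects the feedback only on $I_k$. There it changes $H$ by at most $\frac94\cdot2\Delta$, to a value in $[\frac14,\frac12]$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence gives at most $6(9\Delta/2)^2\le128\Delta^2$ per offer in $I_k$.

Now run any policy for $h$ periods in one of these markets. Let $t_k$ count its offers in $I_k$, and write $\mathbb E_k$ for expectation when $\theta=k$. The chain rule and Pinsker's inequality show that any statistic $Y\in[0,h]$ of the observed history satisfies

$$\mathbb E_k[Y]\le\mathbb E_0[Y]+8h\Delta\sqrt{\mathbb E_0[t_k]}.\tag{5}$$

## Lower Bound Proof II: Repeated Search

Fix an integer $1\le J\le\min\{K,m/16\}$. Split the first $T=hJ$ periods into $J$ blocks of length $h=\lfloor K/J\rfloor$, so that $T\ge K/2$. All later workers have type $(1,1)$. Such workers are **inert**: their profit is zero at every wage.

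Partition $[0,\frac13)$ into $J$ equal intervals $C_1,\dots,C_J$, numbered from the top down. Let $\mu_j$ be the midpoint of $C_j$.

Draw $\theta_1,\dots,\theta_J$ independently. Each is zero with probability $1/2$ and otherwise uniform on $\{1,\dots,m\}$. In block $j$, draw workers independently from $F(\mu_j,\theta_j)$. This law does not depend on the policy. Bars denote expectations under it.

Call a period of block $j$:

- *near* if $\theta_j\ne0$ and $x_i\in C_j$;
- *far* if $x_i<\frac12$ and $x_i\notin C_j$;
- a *hit* if $\theta_j\ne0$ and $x_i\in I_{\theta_j}$;
- a *miss* if $x_i\ge\frac12$ and it is not a hit.

Write $N_{\rm near},N_{\rm far},N_{\rm hit},N_{\rm miss}$ for the expected counts. By (F1), with $F(i)$ the law of worker $i$,

$$|S_{F(i)}(x_i)|\ge\frac1{24J}\quad\text{in every far period.}\tag{6}$$

Given all the $\theta_j$, worker $i$ is independent of $x_i$. So $S_i$ can be replaced by $S_{F(i)}$ in the expectation of any test chosen as a function of $i$, $x_i$ and the $\theta_j$. Every test below has this form.

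**Lemma 13: Cost of Repeated Search.** For any $\mathcal G$ fixed in advance, if $N_{\rm far}\le T/32$ and $\bar{\mathcal E}\le K/(768m)$, then $\bar{\mathcal L}\ge2^{-15}Jm^2$.

**Proof.** *Step 1: there are many hits.* For each $j$ with $\theta_j\ne0$, let an entrant overbid every wage in $C_j$ with $y_{\theta_j}$, in all periods. Its offers within block $j$ fall in near periods. Its offers in other blocks fall in far periods. By (F2) and (F3),

$$\bar{\mathcal P}\ge\tfrac\Delta4\,(N_{\rm near}-3N_{\rm far}).$$

The gross loss is at least the total deficit at wages $x\ge\frac12$, so

$$\bar{\mathcal L}\ge\tfrac\Delta4\,(N_{\rm miss}-3N_{\rm hit}).$$

Blocks with $\theta_j\ne0$ contain $T/2$ periods in expectation, and each such period is of one of the four kinds. Therefore

$$T/2\le4N_{\rm far}+4N_{\rm hit}+4\bar{\mathcal E}/\Delta.$$

Since $\bar{\mathcal E}/\Delta\le K/64\le T/32$, we obtain $N_{\rm hit}\ge T/16$.

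*Step 2: hits require search.* Fix a block $j$. Condition on $\theta_1,\dots,\theta_{j-1}$ and on everything that happened before the block. Call cell $k$ *fresh* if $k\notin\{\theta_1,\dots,\theta_{j-1}\}$.

Let $t_k$ count the offers in $I_k$ during the block. Let $\mathbb E_k$ also condition on $\theta_j=k$, and put

$$X_j=\sum_{k\text{ fresh}}\mathbb E_0[t_k]\le h.$$

At most $J-1$ cells are not fresh, and for these we use $t_k\le h$. For fresh cells we use (5) and Cauchy–Schwarz. The conditional expected number of hits in the block is then

$$\frac1{2m}\sum_{k=1}^m\mathbb E_k[t_k]\le\frac{Jh+8h\Delta\sqrt{mX_j}}{2m}.$$

Put $X=\sum_j\mathbb E[X_j]$. Summing over blocks and applying Jensen's inequality,

$$\frac T{16}\le N_{\rm hit}\le T\Big(\frac J{2m}+4\Delta\sqrt{\frac X{mJ}}\Big).$$

As $J/(2m)\le1/32$, this gives $X\ge mJ/(128\Delta)^2$.

*Step 3: the search is not repaid.* Call cell $k$ *barren* if $k\notin\{\theta_1,\dots,\theta_J\}$. The gross loss is at least the total deficit in barren cells. By (F2), $\bar{\mathcal L}$ is at least $\Delta/4$ times the expected number of offers in barren cells during the first $T$ periods.

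The expected number of offers made in fresh cells during blocks with $\theta_j=0$ is $X/2$. The later $\theta$'s are independent of play through block $j$. Each such offer therefore lies in a barren cell with conditional probability at least $1-J/(2m)\ge1/2$. Hence

$$\bar{\mathcal L}\ge\frac{\Delta X}{16}\ge\frac{mJ}{2^{18}\Delta}\ge2^{-15}Jm^2.\qquad\square$$

## Lower Bound Proof III: Proof of Theorem 7

First let $\mathcal G=\mathcal D$. Let $A^+$ and $A^-$ be the expected sums of the positive and negative parts of $S_{F(i)}(x_i)$, over periods with $x_i<\frac12$.

For each $x<\frac12$, the blocks with $\mu_j>x$ form an initial segment of time. Taking that group and $y=x$ gives $\bar{\mathcal P}\ge A^+$. Also $\bar{\mathcal L}\ge A^--A^+$. By (6),

$$N_{\rm far}\le24J(A^++A^-)\le48J\bar{\mathcal E}\le3m\bar{\mathcal E}.$$

If $\bar{\mathcal E}\le K/(768m)$, this is at most $K/256\le T/32$, and Lemma 13 applies. So every policy satisfies

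$$\bar{\mathcal E}>\frac K{768m}\qquad\text{or}\qquad\bar{\mathcal L}\ge2^{-15}Jm^2.\tag{7}$$

**(a)** Let $\epsilon_0=1/24576$, $J=\lfloor\epsilon_0/\epsilon\rfloor$ and $m=16J$. Then $1\le J\le K$ and $K/(768m)\ge2\epsilon K$. Since $\bar{\mathcal P}\le\epsilon K$, (7) gives $\bar{\mathcal L}\ge\min\{\epsilon K,2^{-7}J^3\}$. Here $J\ge\epsilon_0/(2\epsilon)$, and some fixed sequence attains at least the average.

**(b)** Keep the same $m$, so that $\epsilon\le\Delta/128$. Use the iid markets $F(0,k)$ for all $K$ periods, and let $Y$ count the offers of at least $\frac12$.

When $\theta=0$, no wage has positive expected profit, and $\mathbb E_0[\mathcal N]\ge\frac\Delta4\mathbb E_0[Y]$. When $\theta=k\ge1$, overbidding every wage below $\frac12$ with $y_k$ gives

$$\epsilon K\ge\mathbb E_k[\mathcal P]\ge\tfrac\Delta4\big(K-\mathbb E_k[Y]\big).$$

So $\mathbb E_k[Y]\ge K/2$.

If $\mathbb E_0[Y]\ge K/4$, then $\mathbb E_0[\mathcal N]\ge\Delta K/16\ge\epsilon K$. Otherwise (5) forces $\mathbb E_0[t_k]\ge(32\Delta)^{-2}$ for every $k$. Summing over $k$ gives $\mathbb E_0[\mathcal N]\ge m/(4096\Delta)$, which is of order $\epsilon^{-2}$.

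**(c)** Apply (7) with $J=\lceil K^{1/4}\rceil$ and $m=16J$. Both alternatives give $\bar{\mathcal E}\ge cK^{3/4}$. For the iid claim, take $J=1$ and $m=16\lceil K^{1/3}\rceil$. The construction is then a mixture of iid markets.

**(d)** Let $\mathcal G=\{\emptyset,\mathrm{all}\}$, and suppose $\mathbb E[\mathcal E]\le R$ on every fixed sequence. Let $\Pi_j(x)$ be the market's own profit at wage $x$ over the first $j$ blocks.

Replacing all later workers by inert ones does not change play in those blocks. Hence $\mathbb E\sum_x|\Pi_j(x)|\le R$ for every $j$, and so

$$\mathbb E\sum_x|\Pi_j(x)-\Pi_{j-1}(x)|\le2R.$$

Test each difference against $\operatorname{sign}(\mu_j-x)\,\mathbb 1(x<\frac12)$. By (F1) and (6), block $j$ has at most $48JR$ far periods in expectation. Thus $N_{\rm far}\le48J^2R$, and Lemma 13 gives

$$R\ge\min\Big\{\frac K{3072J^2},\ \frac K{768m},\ 2^{-15}Jm^2\Big\}.$$

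Take $J=\lceil K^{1/7}\rceil$ and $m=16J^2$. $\square$

## Structural Analysis Proofs

**Proof of Proposition 11.** Fix $y$. For a posted wage $x\le y$, we have $\Pi(x,\mathrm{all},y)\le\mathcal P_x$. For $x>y$, the assumption $v_i\le u_i$ gives

$$S_i(y)\le\mathbb 1(x\ge v_i)(u_i-v_i)=S_i(x)+\max\{x-v_i,0\}.$$

Sum over the workers offered $x$ and use $\Pi(x,\mathrm{all},x)\le\mathcal P_x$. Then sum over $x$. $\square$

**Proof of Proposition 12.** When $v\le u$, the law of realistic feedback depends only on the marginals of $u$ and $v$. Two markets with the same marginals therefore induce the same law of wages.

(a) Let $F$ be uniform on $(0,0),(1,0),(\frac23,\frac23)$, and let $F'$ be uniform on $(0,0),(\frac23,0),(1,\frac23)$. For $x<\frac23$, their expected profits differ by $\frac19$. For $x\ge\frac23$, both equal $\frac59-x\le-\frac19$. So $d_F+d_{F'}\ge\frac19$ everywhere. Apply Proposition 4(b) with $J=1$ to each market.

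(b) Let $F$ be uniform on $(1,0),(\frac13,\frac13)$, and let $F'$ be uniform on $(\frac13,0),(1,\frac13)$. The best expected objective over $x\ge\frac13$ is $\frac13+\frac\lambda6$ in both. The best over $x<\frac13$ is $\frac12$ under $F$ and $\frac16$ under $F'$. At every wage, the two per-period regrets therefore sum to at least $(1-\lambda)/6$. $\square$

# 8. Bibliography

[Akerlof, 1970] Akerlof, G. A. The market for "lemons": Quality uncertainty and the market mechanism. *Quarterly Journal of Economics*, 84(3).

[Alchian, 1950] Alchian, A. A. Uncertainty, evolution, and economic theory. *Journal of Political Economy*, 58(3).

[Attar et al., 2021] Attar, A., Mariotti, T., and Salanié, F. Entry-proofness and discriminatory pricing under adverse selection. *American Economic Review*, 111(8).

[Auer et al., 2002] Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1).

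[Baumol et al., 1982] Baumol, W. J., Panzar, J. C., and Willig, R. D. *Contestable Markets and the Theory of Industry Structure*. Harcourt Brace Jovanovich.

[Bernasconi et al., 2024] Bernasconi, M., Castiglioni, M., Celli, A., and Fusco, F. No-regret learning in bilateral trade via global budget balance. *STOC*.

[Blum and Mansour, 2007] Blum, A. and Mansour, Y. From external to internal regret. *Journal of Machine Learning Research*, 8.

[Cesa-Bianchi et al., 2021] Cesa-Bianchi, N., Cesari, T., Colomboni, R., Fusco, F., and Leonardi, S. A regret analysis of bilateral trade. *EC*.

[Cesa-Bianchi et al., 2025] Cesa-Bianchi, N., Colomboni, R., and Kasy, M. Adaptive maximization of social welfare. *Econometrica*, 93.

[Collina et al., 2026] Collina, N., Lu, J., Noarov, G., and Roth, A. Optimal lower bounds for online multicalibration. arXiv:2601.05245.

[Durvasula and Roughgarden, 2026] Durvasula, N. and Roughgarden, T. The price of anarchy in markets for lemons. arXiv:2611.14858.

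[Esponda, 2008] Esponda, I. Behavioral equilibrium in economies with adverse selection. *American Economic Review*, 98(4).

[Farina and Perdomo, 2026] Farina, G. and Perdomo, J. C. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592.

[Foster and Vohra, 1998] Foster, D. P. and Vohra, R. V. Asymptotic calibration. *Biometrika*, 85(2).

[Gonzalez, 2023] Gonzalez, C. Adaptive wage setting: A prior-free theory of adverse selection and monopsony markets. Presentation, University of Oxford.

[Gopalan et al., 2023] Gopalan, P., Kim, M. P., and Reingold, O. Swap agnostic learning, or characterizing omniprediction via multicalibration. *NeurIPS*.

[Grossman and Stiglitz, 1980] Grossman, S. J. and Stiglitz, J. E. On the impossibility of informationally efficient markets. *American Economic Review*, 70(3).

[Hart and Mas-Colell, 2000] Hart, S. and Mas-Colell, A. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68(5).

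[Hu et al., 2025] Hu, L., Luo, H., Senapati, S., and Sharan, V. Efficient swap multicalibration of elicitable properties. arXiv:2511.04907.

[Ito, 2020] Ito, S. A tight lower bound and efficient reduction for swap regret. *NeurIPS*.

[Kleinberg and Leighton, 2003] Kleinberg, R. and Leighton, T. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *FOCS*.

[Lattimore, 2015] Lattimore, T. The Pareto regret frontier for bandits. *NeurIPS*.

[Mas-Colell et al., 1995] Mas-Colell, A., Whinston, M. D., and Green, J. R. *Microeconomic Theory*. Oxford University Press.

[Oesterheld et al., 2023] Oesterheld, C., Demski, A., and Conitzer, V. A theory of bounded inductive rationality. *TARK*.

[Qiao and Valiant, 2021] Qiao, M. and Valiant, G. Stronger calibration lower bounds via sidestepping. *STOC*.

[Wilson, 1980] Wilson, C. The nature of equilibrium in markets with adverse selection. *Bell Journal of Economics*, 11(1).

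[Wu et al., 2021] Wu, J., Xu, H., and Yao, F. Uncoupled bandit learning towards rationalizability: Benchmarks, barriers, and algorithms. arXiv:2111.05486.
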